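# The Optimal Rate of Low-Rank Compression for Swish Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression replaces the weight matrices of a given network by products of thin matrices. Its guarantees usually assume that the weights or the activations are already close to low rank. We remove this assumption and determine the optimal exponent. Consider any Swish or ReLU network of depth $L$, with arbitrary widths and biases, whose spectral norms have a bounded product. On a smooth $d$-dimensional set of inputs, all its matrices can be truncated to rank $r$ with uniform error $r^{-3/(2d)+o(1)}$. Activation-aware SVD attains this rate in mean square for every data distribution on the set. For the uniform distribution, the worst-case error has the exact order $r^{-3/(2d)}(\log r)^{L-1}$. With two hidden layers, retraining at bounded norm cannot improve the exponent, even for a scalar output. The main step shows that a network of any width is within $\varepsilon$ of a map with $\varepsilon^{-2d/3+o(1)}$ affine pieces. We also show that $3/2$ is the critical Hölder smoothness for approximation with bounded spectral norms, in every dimension.

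## 1. Introduction

Approximation theory usually starts from a function and asks how large a network must be to represent it. Network compression starts from a network and asks how much of it can be discarded. Low-rank compression does this by factorizing the weight matrices, and then, optionally, retraining the factors (Denil et al., 2013; Sainath et al., 2013).

Li et al. (2025) sought a foundation for this method in approximation theory. They proved that Hölder functions can be approximated by Swish networks whose linear hidden layers are about one third as wide as the nonlinear ones. Their construction builds a new network, with weights that grow as the error decreases. It leaves open the question that motivates their work: is there a guarantee that a *given* network can be factorized, whatever task it was trained for, and what rank is needed?

The singular values of the weights cannot supply such a guarantee, since the weights may be orthogonal. In practice the activations are much closer to low rank than the weights (Yu & Wu, 2023), and activation-aware methods exploit this (Chen et al., 2021). Analyses of these methods take the low-rank structure of the activations as a hypothesis (Suzuki et al., 2020a; Zhang & Saab, 2025).

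We prove this structure from a bound on the spectral norms and the dimension $d$ of the data. Lipschitz continuity alone shows that rank $\mathcal O(\varepsilon^{-d})$ suffices for error $\varepsilon$. The true worst-case rank is $\varepsilon^{-2d/3+o(1)}$, at every fixed depth. The difficulty is that the neurons of a deep network switch on hypersurfaces whose complexity grows without bound with the width. We linearize all layers locally and use a geometric cutting theorem to contract a single energy that measures their nonlinearity.

The paper makes three contributions.

- We prove a uniform compression bound for every network, independent of its widths, its biases and the ambient dimension of the data.
- We show that the exponent is optimal. In mean square we find the exact order, in which each additional layer costs one logarithm.
- We derive the corresponding bounds for hidden spectra and neuron pruning, and determine the entropy exponent and Hölder threshold of spectrally bounded networks.

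## 2. Related Works

### 2.1. Guarantees for Network Compression

Arora et al. (2018) compress networks under conditions on stable rank and noise sensitivity. Suzuki et al. (2020a;b) bound compression errors through the spectra of hidden covariance matrices. Zhang & Saab (2025) prove recovery theorems when the pre-activations are noisy versions of approximately low-rank matrices. El Cheairi et al. (2025) study pruning and quantization of wide networks.

Wang et al. (2026) prove width-independent compression for analytic activations, with much faster rates whose constants depend on the analyticity of the given network. Theorem 4.2 shows that such rates cannot hold uniformly over Swish networks with a bounded product of spectral norms.

### 2.2. Regularity and Spectra of Networks

For infinitely wide *random* ReLU networks on a $d$-dimensional sphere, covariance eigenvalues decay like $k^{-1-3/d}$ (Bach, 2017; Bietti & Bach, 2021). For general differentiable representations, the corresponding bound is $k^{-1-2/d}$ (Stringer et al., 2019). We show that the exponent for random weights bounds all weights and all data distributions.

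For one hidden layer, the exponent $3/(2d)$ appears in the approximation and entropy bounds of Matoušek (1996), Bach (2017) and Siegel & Xu (2024). Matoušek's argument uses partitions that few hyperplanes cross. Hierarchical cuttings were developed by Chazelle (1993). Our new ingredient is an energy that survives the change of hyperplanes from one scale and layer to the next.

The threshold $3/2$ for the map $z\mapsto z_+$ on $L^2$-Sobolev spaces is due to Bourdaud & Meyer (1991) and Oswald (1992). Our mean-square upper bound uses a discrete form of the quadratic-variation argument from this literature (see also Savaré, 1996).

Anil et al. (2019) and Neumayer et al. (2023) showed that ReLU networks with spectral norms at most one cannot represent all 1-Lipschitz functions. Corollary 4.5 determines how large the norms must be at a fixed depth.

## 3. Preliminaries

### 3.1. Notations

Let $\Omega=[0,1]^d$ and $z_+=\max(z,0)$. We write $|\cdot|$ for Euclidean and Hilbert norms, and $\|A\|$ for the spectral norm. For a vector-valued $f$ on $\Omega$, we write $\|f\|_\infty$, $\|f\|_{2,\mu}$ and $\|f\|_2$ for the norms of $|f|$ in $L^\infty$, $L^2(\mu)$ and Lebesgue $L^2$. For scalar $z$, put $\operatorname{osc}_Q z=\sup_Qz-\inf_Qz$.

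Positive constants $c,C$ depend only on $d$ unless stated otherwise. The unit ball of the Hölder space of order $\beta$ on $\Omega$ is $\mathcal C^{\beta,1}$, as in Li et al. (2025).

### 3.2. Swish Networks and Their Truncations

The Swish function is $\rho(z)=z/(1+e^{-z})$. It is $V$-Lipschitz, where $V=\int|\rho''|<\infty$.

**Definition 3.1** (Network and norm). A Swish network of depth $L$ with input $h_0\in\mathbb R^D$ is given by
$$h_\ell=\rho(A_\ell h_{\ell-1}+b_\ell)\quad(1\le\ell\le L),\qquad F=A_{L+1}h_L+b_{L+1}.$$
The widths, biases and output dimension are arbitrary. Its *norm* is
$$\|F\|=\prod_{\ell=1}^{L+1}\|A_\ell\|.$$
ReLU networks are defined in the same way with $z_+$ in place of $\rho$.

**Definition 3.2** (Truncation). Let $P_0,\dots,P_L$ be orthogonal projections of rank at most $r$. The *rank-$r$ truncation* $F_P$ replaces each $A_{\ell+1}$ by $A_{\ell+1}P_\ell$ and keeps all biases.

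Writing $P_\ell=U_\ell U_\ell^\top$ inserts a bias-free linear layer of width at most $r$. This is the architecture of Li et al. (2025), with the first and last matrices factorized as well.

### 3.3. Data

**Definition 3.3** (Chart). A *chart* is a $C^1$ map $\varphi:\Omega\to\mathbb R^D$ with $\|D\varphi(x)\|\le1$ and $\|D\varphi(x)-D\varphi(y)\|\le|x-y|$.

We take $h_0=\varphi(x)$ and regard $h_\ell$ and $F$ as functions on $\Omega$. When no chart is mentioned, $\varphi(x)=x$.

Given a probability measure $\mu$ on $\Omega$, *activation-aware SVD* is the truncation in which $P_\ell$ projects onto the $r$ leading eigenvectors of $\int h_\ell h_\ell^\top\,d\mu$.

## 4. Compression Theorems for Swish Networks

All results also hold for ReLU networks, with the same proofs.

**Theorem 4.1** (Every network is compressible). *Let $F$ be a Swish network of depth $L\ge1$, let $\varphi$ be a chart, and let $r\ge1$.*

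*(a) For every $\eta>0$ there is a rank-$r$ truncation with*
$$\|F-F_P\|_\infty\le C_\eta^L\,\|F\|\,r^{-\frac3{2d}+\eta},\tag{1}$$
*where $C_\eta$ depends only on $d$ and $\eta$. For every probability measure $\mu$ on $\Omega$, activation-aware SVD satisfies the same bound in $L^2(\mu)$.*

*(b) For Lebesgue measure, activation-aware SVD satisfies*
$$\|F-F_P\|_2\le C^L\,\|F\|\,r^{-\frac3{2d}}\Big(1+\frac{\log r}L\Big)^{L-1}.\tag{2}$$

**Theorem 4.2** (Optimality). *For all $r,L\ge1$ there is a Swish network $F$ of depth $L$ with $\|F\|\le1$ such that*
$$\|F-G\|_2\ge c^L\,r^{-\frac3{2d}}\Big(1+\frac{\log r}L\Big)^{L-1}$$
*for every $G$ with values in an $r$-dimensional affine subspace. In particular, this holds for every network $G$ whose matrices have rank at most $r$, whatever its width, depth and norm.*

Theorem 4.2 uses a high-dimensional output. For a scalar output, some constraint on the compressed network is necessary, since one unrestricted wide layer is already universal. We constrain its norm.

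**Theorem 4.3** (Retraining does not improve the exponent). *Let $d,r\ge2$ and $K\ge1$. There is a scalar Swish network $F$ of depth 2 with $\|F\|\le1$ and the following property. Every Swish network $G$ of depth 2 and any width, with $\|G\|\le K$ and middle matrix of rank at most $r$, satisfies*
$$\|F-G\|_2\ge c(d,K)\,(r\log^5r)^{-\frac3{2d}}.$$

**Corollary 4.4** (Spectra and pruning). *In the setting of Theorem 4.1, let $\mu$ be any probability measure on $\Omega$.*

*(a) For $k\ge2$ and $1\le\ell\le L$, the $k$-th eigenvalue of $\int h_\ell h_\ell^\top d\mu$ is at most $C_\eta^\ell\,k^{-1-3/d+\eta}\prod_{i\le\ell}\|A_i\|^2$.*

*(b) One can keep $\mathcal O(r\log 2r)$ neurons in each layer, and adjust their outgoing weights, so that the $L^2(\mu)$ error obeys a bound of the form (1).*

**Corollary 4.5** (The critical smoothness is $3/2$). *Consider scalar Swish networks of a fixed depth $L\ge2$. Constants may depend on $d$, $L$ and $\beta$.*

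*(a) Let $\mathcal E(K)=\sup_{f\in\mathcal C^{\beta,1}}\inf_{\|F\|\le K}\|f-F\|_\infty$. If $\beta>3/2$, then $\mathcal E(K)=0$ for $K\ge C$. If $0<\beta<3/2$ and $K\ge2$, then*
$$c\,(K\log^{L-1}K)^{-\frac{2\beta}{3-2\beta}}\le\mathcal E(K)\le C\,K^{-\frac{2\beta}{3-2\beta}}.$$

*(b) The logarithm of the $\varepsilon$-covering number of $\{F:\|F\|\le1,\ F(0)=0\}$ in the uniform norm is $\varepsilon^{-2d/3+o(1)}$.*

*Remark* 4.6 (Comparison with Li et al., 2025). For a network of width $\mathcal H$, fixed depth and bounded norm, truncation to rank $\mathcal H/3$ has error at most $\mathcal H^{-3/(2d)+o(1)}$. Their compression ratio is therefore available for every sufficiently wide network in this class, without retraining. Indeed, the rank required for a prescribed error does not grow with $\mathcal H$.

*Remark* 4.7 (Depth). By (1), the exponent is unchanged for $L=o(\log r)$. This range cannot be enlarged. For $L=\lfloor\kappa\log r\rfloor$ with small fixed $\kappa>0$, the factor $c^L(1+\log r/L)^{L-1}$ in Theorem 4.2 grows like a positive power of $r$.

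*Remark* 4.8 (Curse of dimensionality). The bounds do not involve the ambient dimension $D$. They deteriorate with the intrinsic dimension $d$, and the lower bounds show that this is unavoidable without further assumptions.

## 5. Proof Ideas

The argument has four steps. Complete proofs are in Appendix A.

**Step 1: passing between Swish and ReLU**

A *generalized network* is a ReLU network whose hidden layers are real $L^2$ spaces, whose weights are bounded operators, and whose output lies in a Hilbert space.

**Lemma 5.1.** *The following approximations hold uniformly on compact sets of inputs.*

*(a) A generalized network is a limit of ReLU networks, and also of Swish networks, of the same depth and no larger norm.*

*(b) A Swish network $F$ of depth $L$ is a limit of ReLU networks of depth $L$ and norm at most $V^L\|F\|$, whose matrices have no larger ranks.*

Call a ReLU network *normalized* if every $\|A_\ell\|\le1$. By homogeneity, it suffices to prove upper bounds for these.

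**Step 2: approximating a network by few affine pieces**

For an affine map $z=(z_i)$ and a convex body $Q$, define the energy
$$e(z,Q)^2=\sum_i\Big(\operatorname{osc}_Qz_i-\inf_Q|z_i|\Big)_+^2.\tag{3}$$
It bounds the distance of $z_+$ from an affine map on $Q$. Unlike the number of neurons that change sign, it is stable under perturbations of $z$.

Shrinking cells by a factor $n$ gains $n^{-1}$. Arranging that only a weighted fraction $1/n$ of the neurons contributes in each cell gains a further $n^{-1/2}$.

**Lemma 5.2.** *For every integer $n\ge2$, the body $Q$ is a union of at most $C(n\log n)^d$ convex bodies $Q'$ such that*
$$\operatorname{diam}Q'\le n^{-1}\operatorname{diam}Q,\qquad e(z,Q')\le n^{-3/2}e(z,Q).$$
*Each $Q'$ is the intersection of $Q$ with at most $d+1$ half-spaces.*

In a deep network the local linearization changes when a cell is refined. However, the change in one layer is controlled by the energies of earlier layers. A geometrically weighted combination of all the energies therefore still contracts.

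**Lemma 5.3.** *Let $F$ be a normalized ReLU network of depth $L\ge0$ on a chart, and let $N\ge1$ and $\eta>0$. Then $\Omega$ is covered by at most $N$ convex bodies, on each of which $F$ is within $C_\eta^{L+1}N^{-3/(2d)+\eta}$ of a 1-Lipschitz affine map. Each body is cut from $\Omega$ by at most $C\log N$ half-spaces.*

The images of $N$ affine maps span at most $(d+1)N$ dimensions. This gives (1).

**Step 3: identifying the logarithms**

Let $S_j$ be the continuous piecewise linear functions on $[0,1]$ with knots in $2^{-j}\mathbb Z$. Let $T_j$ be the $d$-fold tensor product of $S_j$. Distances to these spaces are taken in $L^2$, with each output coordinate approximated separately.

**Lemma 5.4.** *A normalized ReLU network of depth $L\ge1$ on a chart satisfies*
$$\operatorname{dist}(F,T_j)\le C^L\,2^{-3j/2}\binom{j+L}{L-1}\qquad(j\ge0).$$

The reason is that one ReLU layer turns the normalized errors at successive scales into, at worst, their partial sums.

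**Step 4: constructing hard networks**

A bounded Fourier multiplier, similar to the Hilbert transform, turns the singularity $s_+$ into $s\log(1/|s|)$. The next ReLU makes it one-sided again. Repeating this gains one logarithm per layer and proves Theorem 4.2. The scalar results use the following construction.

**Lemma 5.5.** *Let $0<\delta\le1$, and let $f\in C^\infty(\mathbb R^d)$ satisfy $|\partial^\alpha f|\le\delta^{-|\alpha|}$ for $|\alpha|\le d+3$. On $\Omega$, the function $f$ is a generalized network of depth 2 and norm at most $C\delta^{-3/2}$. A finite linear combination $\sum_j t_jf_j$ of such functions, at scales $\delta_j$, is one of norm at most $C\sum_j|t_j|\delta_j^{-3/2}$.*

## 6. Conclusion

On smooth $d$-dimensional data, bounded spectral norms force every network of fixed depth to be compressible at the rate $r^{-3/(2d)+o(1)}$, and this exponent is optimal. The low-rank structure of activations assumed in earlier analyses thus holds for every choice of weights in this class.

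Two questions remain open. We do not know whether the factor $r^\eta$ in (1) can be replaced by a power of $\log r$. We also do not know whether retraining improves the exponent for scalar outputs at depth greater than two.

## References

- Anil, C., Lucas, J., and Grosse, R. Sorting out Lipschitz function approximation. *ICML*, 2019.
- Arora, S., Ge, R., Neyshabur, B., and Zhang, Y. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.
- Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- Bietti, A. and Bach, F. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- Bourdaud, G. and Meyer, Y. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 1991.
- Chazelle, B. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 1993.
- Chazelle, B. and Friedman, J. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 1990.
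- Chen, P., Yu, H.-F., Dhillon, I., and Hsieh, C.-J. DRONE: Data-aware low-rank compression for large NLP models. *NeurIPS*, 2021.
- Denil, M., et al. Predicting parameters in deep learning. *NeurIPS*, 2013.
- El Cheairi, H., Gamarnik, D., and Mazumder, R. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
- Li, Z., Li, H., Wang, J., and Tang, K. Approximation to smooth functions by low-rank Swish networks. *ICML*, 2025.
- Matoušek, J. Cutting hyperplane arrangements. *Discrete Comput. Geom.*, 1991.
- Matoušek, J. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
- Neumayer, S., Goujon, A., Bohra, P., and Unser, M. Approximation of Lipschitz functions using deep spline neural networks. *SIAM J. Math. Data Sci.*, 2023.
- Ongie, G., Willett, R., Soudry, D., and Srebro, N. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.
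- Oswald, P. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.*, 1992.
- Sainath, T., et al. Low-rank matrix factorization for deep neural network training with high-dimensional output targets. *ICASSP*, 2013.
- Savaré, G. On the regularity of the positive part of functions. *Nonlinear Anal.*, 1996.
- Siegel, J. W. and Xu, J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
- Stringer, C., et al. High-dimensional geometry of population responses in visual cortex. *Nature*, 2019.
- Suzuki, T., Abe, H., and Nishimura, T. Compression based bound for non-compressed network. *ICLR*, 2020a.
- Suzuki, T., et al. Spectral pruning: Compressing deep neural networks via spectral analysis and its generalization error. *IJCAI*, 2020b.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
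- Wang, H.-Y., Wang, M., and Ziyin, L. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
- Yu, H. and Wu, J. Compressing transformers: Features are low-rank, but weights are not! *AAAI*, 2023.
- Zhang, S. and Saab, R. Theoretical guarantees for low-rank compression of deep neural networks. arXiv:2502.02766, 2025.

## A. Technical Proofs

### A.1. Passing Between Swish and ReLU

*Proof of Lemma 5.1.* (a) The pre-activations of layer $\ell$ form a compact subset of an $L^2$ space. Choose finitely many disjoint sets of finite positive measure such that the span of their indicators approximates this subset within $\epsilon$. Let $E_\ell$ be the orthogonal projection onto that span, and replace $(A_\ell,b_\ell)$ by $(E_\ell A_\ell,E_\ell b_\ell)$. Project the output onto a finite-dimensional subspace in the same way.

Norms and ranks do not increase, and the error tends to zero with $\epsilon$. In the basis of normalized indicators, ReLU acts coordinatewise. The result is therefore an ordinary ReLU network.

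To obtain a Swish network, multiply $A_1$ and all hidden biases by $M$, and divide $A_{L+1}$ by $M$. The norm is unchanged, and $|\rho(Mz)/M-z_+|\le1/M$. Let $M\to\infty$.

(b) We have $\rho(z)=\int(z-t)_+\rho''(t)\,dt$. Replace each neuron by a copy of $L^2(|\rho''|dt)$ with bias $-t$. The embedding of constants and the integration map each have norm $\sqrt V$. This writes $F$ as a generalized network of norm at most $V^L\|F\|$, with no larger ranks. Apply the construction in (a). $\square$

### A.2. Approximating a Network by Few Affine Pieces

We use the weighted cutting theorem (Chazelle & Friedman, 1990; Matoušek, 1991):

> Given finitely many weighted hyperplanes in $\mathbb R^d$ and $s\ge1$, the space can be covered by at most $Cs^d$ closed cells, each an intersection of at most $d+1$ half-spaces, such that the hyperplanes meeting the interior of any one cell carry at most a fraction $1/s$ of the total weight.

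We also use a simplex of maximal volume in a convex body $Q$, with vertices $p_0,\dots,p_d$. By maximality, its barycentric coordinates satisfy $|\lambda_k|\le1$ on $Q$. Hence every affine map $w$ satisfies
$$\Big(\sum_i\sup_Q|w_i|^2\Big)^{1/2}\le\sum_{k=0}^d|w(p_k)|\le(d+1)\sup_Q|w|.$$
Each expression $(\operatorname{osc}_Qz_i-\inf_Q|z_i|)_+$ is 3-Lipschitz in $z_i$ for the supremum norm on $Q$. With $C_1=3(d+1)$, it follows that
$$e(z+w,Q)\le e(z,Q)+C_1\sup_Q|w|.\tag{4}$$

*Proof of Lemma 5.2.* Put $o_i=\operatorname{osc}_Qz_i$, and call $i$ *exposed* if $\inf_Q|z_i|<o_i/2$. Then
$$\Sigma:=\sum_{i\text{ exposed}}o_i^2\le4e(z,Q)^2.$$
Let $k_0=\lceil\log_2(6n^{3/2})\rceil$. Form two families of hyperplanes, each of total weight at most one.

1. Take $\lambda_k=a/(dn)$ for $1\le k\le d$ and integers $|a|\le dn$, with equal weights summing to one.
2. For each exposed $i$, take $z_i=\pm2^{-k}o_i$ for $0\le k\le k_0$, each with weight $o_i^2/(2(k_0+1)\Sigma)$.

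Apply the cutting theorem with $s=Cn\log n$. Intersect the cells with $Q$ and keep the intersections $Q'$ with nonempty interior. These cover $Q$.

For large $C$, no hyperplane of the first family meets the interior of $Q'$. Thus $\operatorname{osc}_{Q'}\lambda_k\le1/(dn)$ for $1\le k\le d$. Every scalar affine function can be written as $w=w(p_0)+\sum_{k\ge1}(w(p_k)-w(p_0))\lambda_k$, so
$$\operatorname{osc}_{Q'}w\le n^{-1}\operatorname{osc}_Qw.$$
This proves the diameter bound. It also shows that an unexposed index contributes nothing to $e(z,Q')^2$, and that any index contributes at most $o_i^2/n^2$.

Call an exposed index *cut* if one of its hyperplanes meets the interior of $Q'$. For large $C$,
$$\sum_{i\text{ cut}}o_i^2\le\frac{4(k_0+1)\Sigma}s\le\frac\Sigma{8n}.$$
For an exposed index that is not cut, one of three alternatives holds throughout $Q'$:

- $|z_i|\ge o_i$;
- $z_i$ has one sign and $|z_i|\in[2^{-k-1}o_i,2^{-k}o_i]$ for some $k$;
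- $|z_i|\le2^{-k_0}o_i$.

The contribution is zero in the first two cases, and at most $4^{1-k_0}o_i^2\le o_i^2/(8n^3)$ in the third. Therefore $e(z,Q')^2\le\Sigma/(4n^3)\le n^{-3}e(z,Q)^2$. $\square$

*Proof of Lemma 5.3.* We may assume $\eta<3/(2d)$. For each convex body $Q\subset\Omega$, define affine maps as follows. Let $g_0^Q$ be the first-order Taylor polynomial of $\varphi$ at a point of $Q$. For $\ell\ge1$, put
$$z_\ell^Q=A_\ell g_{\ell-1}^Q+b_\ell.$$
Obtain $g_\ell^Q$ from $z_\ell^Q$ by keeping the coordinates that are nonnegative throughout $Q$ and setting the others to zero. All these maps are 1-Lipschitz.

Put $e_0(Q)=(\operatorname{diam}Q)^2$ and $e_\ell(Q)=e(z_\ell^Q,Q)$. A coordinate that changes sign on $Q$ vanishes somewhere in $Q$, so its positive part is at most its oscillation. Thus $|(z_\ell^Q)_+-g_\ell^Q|\le e_\ell(Q)$ on $Q$. Taylor's theorem and induction give
$$\sup_Q|h_\ell-g_\ell^Q|\le\sum_{k\le\ell}e_k(Q).\tag{5}$$

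Let $Q'\subset Q$. On $Q'$, both $g_{\ell-1}^Q$ and $g_{\ell-1}^{Q'}$ approximate $h_{\ell-1}$. By (4) and (5),
$$e_\ell(Q')\le e(z_\ell^Q,Q')+C_1\sum_{k<\ell}\big(e_k(Q)+e_k(Q')\big).\tag{6}$$

Fix $n\ge2$, put $\gamma=n^{-3/2}/(8C_1)$, and define
$$\Phi(Q)^2=\sum_{\ell=0}^L\gamma^{2\ell}e_\ell(Q)^2.$$
Apply Lemma 5.2 once, to the stacked map $(\gamma^\ell z_\ell^Q)_{1\le\ell\le L}$. Each resulting $Q'$ satisfies
$$e_0(Q')^2+\sum_{\ell\ge1}\gamma^{2\ell}e(z_\ell^Q,Q')^2\le n^{-3}\Phi(Q)^2.$$
The operator $(x_\ell)\mapsto(\sum_{k<\ell}\gamma^{\ell-k}x_k)$ has Euclidean operator norm at most $2\gamma$. Multiplying (6) by $\gamma^\ell$ and taking Euclidean norms gives
$$\Phi(Q')\le n^{-3/2}\Phi(Q)+\tfrac14n^{-3/2}\big(\Phi(Q)+\Phi(Q')\big).$$
Hence
$$\Phi(Q')\le2n^{-3/2}\Phi(Q).\tag{7}$$

A 1-Lipschitz affine map on $\mathbb R^d$ has $\sum_i|\nabla z_i|^2\le d$. Thus $e_\ell(\Omega)\le d$ for every $\ell$, and $\Phi(\Omega)\le2d$.

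Let $B=C(n\log n)^d\ge2$ be the bound in Lemma 5.2. Choose $n$, depending only on $d$ and $\eta$, so that $2n^{-3/2}\le B^{-3/(2d)+\eta}$. Refine all cells $J=\lfloor\log N/\log B\rfloor$ times. There are at most $N$ final cells, each defined by at most $(d+1)J$ additional half-spaces. By (7), each satisfies
$$\sum_{\ell\le L}e_\ell(Q)\le2\gamma^{-L}\Phi(Q)\le4d\,\gamma^{-L}(N/B)^{-3/(2d)+\eta}.$$
By (5), the map $A_{L+1}g_L^Q+b_{L+1}$ is the required approximation. $\square$

### A.3. Identifying the Logarithms

*Proof of Lemma 5.4.* First let $d=1$. For a vector-valued Lipschitz function $z$, put
$$a_{-1}(z)=\operatorname{Lip}(z),\qquad a_j(z)=2^{3j/2}\operatorname{dist}(z,S_j)\quad(j\ge0).$$
We claim that
$$a_j(z_+)\le C\sum_{i=-1}^ja_i(z).\tag{8}$$
This is clear for $j=-1$. For a scalar spline $w$, define the seminorm
$$\mathcal V(w)=\|w'\|_\infty+\sup\Big(\sum_k(\operatorname{osc}_{J_k}w')^2\Big)^{1/2},$$
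where the supremum is over disjoint open intervals $J_k$.

Suppose $w\in S_i$ has slopes $\sigma_1,\dots,\sigma_{2^i}$. Only intervals $J_k$ containing a knot contribute, and each dyadic interval meets at most two of them. Therefore
$$\mathcal V(w)\le4\Big(\sum_k\sigma_k^2\Big)^{1/2}\le C2^{3i/2}\|w\|_2.\tag{9}$$

Now let $w\in S_j$. Let $t_1<\dots<t_m$ be its sign changes in the interiors of dyadic intervals, with slopes $s_1,\dots,s_m$. The derivative has mean zero on $(t_k,t_{k+1})$, so its oscillation there is at least $|s_k|$. Also $|s_m|\le\|w'\|_\infty$. Thus $\sum_ks_k^2\le\mathcal V(w)^2$.

The function $w_+$ differs from its nodal interpolant only on the dyadic intervals containing the $t_k$, and there by at most $2^{-j}|s_k|$. Hence
$$\operatorname{dist}(w_+,S_j)\le2^{-3j/2}\mathcal V(w).\tag{10}$$

For scalar $z$, let $z^{(i)}$ be its orthogonal projection onto $S_i$. Apply (10) to $z^{(j)}$, and apply (9) to the increments $z^{(i)}-z^{(i-1)}$, whose norms are at most $\operatorname{dist}(z,S_{i-1})$. This gives
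$$a_j(z_+)\le a_j(z)+|(z^{(0)})'|+C\sum_{i=0}^{j-1}a_i(z).$$
Minkowski's inequality extends this to vector-valued $z$. The least-squares slope $(z^{(0)})'=\int_0^16t(1-t)z'(t)\,dt$ has norm at most $\operatorname{Lip}(z)$. This proves (8).

A chart has $a_{-1}\le1$ and $a_j\le C2^{-j/2}$. Affine contractions do not increase any $a_j$. So (8) gives $a_j(h_1)\le C$, and repeated summation gives $a_j(h_\ell)\le C^\ell\binom{j+\ell}{\ell-1}$.

For general $d$, let $\Pi_a$ project onto $S_j$ in the $a$-th variable. Then
$$\|(I-\Pi_1\cdots\Pi_d)F\|_2\le\sum_a\|(I-\Pi_a)F\|_2.$$
A chart restricted to an axis-parallel line is again a chart. Apply the one-dimensional bound on each such line. $\square$

### A.4. Truncating and Pruning the Network

*Proof of Theorem 4.1.* Let $K_\ell=\prod_{i\le\ell}\|A_i\|$, and let $\tilde h_\ell$ be the activations of $F_P$. Since $\|P_\ell\|\le1$,
$$|\tilde h_{\ell+1}-h_{\ell+1}|\le V\|A_{\ell+1}\|\big(|\tilde h_\ell-h_\ell|+|(I-P_\ell)h_\ell|\big).$$
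Consequently, at every point,
$$|F-F_P|\le V^L\sum_{\ell=0}^L\Big(\prod_{i>\ell}\|A_i\|\Big)|(I-P_\ell)h_\ell|.\tag{11}$$
Each $h_\ell$ is a network of depth $\ell$ and norm $K_\ell$, with the identity as output matrix. For $r<2^d$, projecting onto the span of $h_\ell(0)$ leaves error at most $\sqrt d\,V^\ell K_\ell$, which suffices for both parts. Assume now $r\ge2^d$.

(a) Apply Lemmas 5.1 and 5.3 with $N=\lfloor r/(d+1)\rfloor$. Let $P_\ell$ project onto the span of the images of the affine pieces. Then
$$\|(I-P_\ell)h_\ell\|_\infty\le C_\eta^{\ell+1}K_\ell\,r^{-3/(2d)+\eta}.\tag{12}$$
Together with (11), this proves (1). Activation-aware SVD minimizes each $\|(I-P_\ell)h_\ell\|_{2,\mu}$, which gives the second assertion.

(b) Take the largest $j$ with $(2^j+1)^d\le r$. The projection of $h_\ell$ onto $T_j$ takes values in a subspace of dimension at most $r$. For $\ell\ge1$, use Lemmas 5.1 and 5.4 together with
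$$\binom{j+\ell}{\ell-1}\le\binom{j+L}{L-1}\le e^L(1+j/L)^{L-1}.$$
For $\ell=0$, use $\operatorname{dist}(\varphi,T_j)\le C4^{-j}$. Optimality of the SVD and (11) give (2). $\square$

*Proof of Corollary 4.4.* (a) By (12), the eigenvalues beyond the $r$-th sum to at most the square of its right-hand side. Take $r=\lfloor k/2\rfloor$ and rename $\eta$.

(b) We use leverage-score sampling, in the spirit of Suzuki et al. (2020b). Start with $\hat h_0=h_0$. Given $\hat h_{\ell-1}$, put $y=\rho(A_\ell\hat h_{\ell-1}+b_\ell)$, and write the projection in (12) as $P=UU^\top$.

Sample $m=\lceil Cr\log2r\rceil$ coordinates independently, with probabilities $p_i$ proportional to the squared row norms of $U$. Let $S$ be the sampling matrix, with rows scaled by $(mp_i)^{-1/2}$. By the matrix Chernoff bound (Tropp, 2012), $SU$ has least singular value at least $1/2$ with probability at least $3/4$. By Markov's inequality,
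$$\|S(I-P)y\|_{2,\mu}^2\le2\|(I-P)y\|_{2,\mu}^2$$
with probability at least $1/2$. Fix a sample with both properties.

The vector $\hat h_\ell=U(SU)^\dagger Sy$ is a linear function of the kept neurons, and it equals $Py+U(SU)^\dagger S(I-P)y$. Thus $\|\hat h_\ell-y\|_{2,\mu}\le4\|(I-P)y\|_{2,\mu}$, and
$$\|\hat h_\ell-h_\ell\|_{2,\mu}\le5V\|A_\ell\|\,\|\hat h_{\ell-1}-h_{\ell-1}\|_{2,\mu}+4\|(I-P)h_\ell\|_{2,\mu}.$$
Iterate and apply (12). $\square$

### A.5. Constructing Hard Networks

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ with its uniform probability measure, and let $R=\sqrt d$. Both constructions use the first layer
$$\Psi(x)=\big((\theta\cdot x-\tau)_+\big)_{\theta,\tau}\in L^2\big(\mathbb S\times[-R,R],\ d\theta\otimes(d\tau+\delta_{-R})\big),$$
where $\delta_{-R}$ is a unit point mass. Its weight operator has norm at most $C$. The next lemma is a vector-valued form of the standard ridge representation (compare Ongie et al., 2020).

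**Lemma A.1.** *Let $G$ map $\Omega$ to a Hilbert space $X$. Suppose that $\xi\mapsto U_\xi$ is a linear map from $X$ to $L^2(\mathbb S;H^2(\mathbb R))$ of norm at most $M$, and that*
$$\langle G(x),\xi\rangle=\int_{\mathbb S}U_\xi(\theta,\theta\cdot x)\,d\theta.$$
*Then $G=A\Psi+b$ with $\|A\|\le CM$.*

*Proof.* For $|s|\le R$, Taylor's formula gives
$$U(s)=U(-R)+U'(-R)(s+R)_++\int_{-R}^RU''(\tau)(s-\tau)_+\,d\tau.$$
Also $|U'(-R)|\le C\|U\|_{H^2}$. Hence $\langle G(x)-G(0),\xi\rangle=\langle\Psi(x)-\Psi(0),T\xi\rangle$ for a linear operator with $\|T\|\le CM$. Take $A=T^*$. $\square$

*Proof of Theorem 4.2.* **The profiles.** Put $q_j=1+j/(2L)$. For $0\le k\le L$, define functions in $L^1\cap L^2(\mathbb R)$ by
$$v_k(s)=s\sum_{j\ge0}q_j^k\,e^{-2^j|s|},\qquad u_k=(v_k)_+.$$
Their Fourier transforms are
$$\hat u_k(\omega)=\sum_{j\ge0}q_j^k\,\frac{4^j-\omega^2-2^{j+1}i\omega}{(4^j+\omega^2)^2},\qquad\hat v_k=2i\operatorname{Im}\hat u_k.$$
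We have $q_j^k\le q_{j+1}^k\le2q_j^k$. For $\omega\ge1$, let $m=\lfloor\log_2\omega\rfloor$. The terms of the imaginary part have one sign and decay geometrically away from $j=m$. Therefore, with absolute constants,
$$|\hat v_k(\omega)|\asymp q_m^k\,\omega^{-2}\quad(\omega\ge1),\qquad|\hat v_k(\omega)|\asymp\omega\quad(0<\omega\le1).\tag{13}$$

For $\omega\ge1$, splitting the real part at $j=m$ gives
$$-\omega^2\operatorname{Re}\hat u_k(\omega)\ge c\sum_{j<m}q_j^k-Cq_m^k.$$
By (13), $q_m^k\le C\omega^2|\hat u_k(\omega)|$. It follows that $\sum_{j\le m}q_j^k\le C\omega^2|\hat u_k(\omega)|$.

The last $\lfloor m/(2L)\rfloor+1\ge q_m/2$ terms of this sum have $q_j\ge(1-\frac1{2L})q_m$, and hence $q_j^k\ge q_m^k/2$. The sum is thus at least $q_m^{k+1}/4$. Using (13) again, also for $\omega\le1$, we obtain
$$|\hat v_{k+1}(\omega)|\le C|\hat u_k(\omega)|\qquad(\omega\ne0,\ k<L).\tag{14}$$

**The network.** Define
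$$H_k(x)=\big(v_k(\theta\cdot x-t)\big)_{\theta,t}\in L^2(\mathbb S\times\mathbb R).$$
By (13), $(1+\omega^2)\hat v_0$ is bounded. Lemma A.1, with $U_\xi(\theta,\cdot)=v_0*\xi(\theta,\cdot)$, shows that $H_0$ is a generalized network of depth 1 and norm at most $C$.

By (14), the Fourier multiplier $\hat v_{k+1}(-\omega)/\hat u_k(-\omega)$ in the variable $t$ is a real operator of norm at most $C$. It maps $(H_k(x))_+$ to $H_{k+1}(x)$. Thus $H=H_{L-1}$ is a generalized network of depth $L$ and norm at most $C^L$.

**The singular values.** For $f\in L^2(\Omega)$, put $\mathcal Tf=\int f(x)H(x)\,dx$. By Plancherel's theorem and polar coordinates,
$$|\mathcal Tf|^2=c\int_{\mathbb R^d}|\hat v_{L-1}(|\omega|)|^2\,|\omega|^{1-d}\,|\hat f(\omega)|^2\,d\omega.$$
Let $M$ be the least integer with $M^d\ge2(r+1)$, and put $\delta=1/M$. Consider
$$f=\sum_{k\in\{0,\dots,M-1\}^d}\xi_k\,\mathbf 1_{\delta k+[0,\delta/4]^d}.$$
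On the cube $[2\pi M,4\pi M]^d$, we have $|\hat f(\omega)|\ge c\delta^d|\sum_k\xi_ke^{-i\delta k\cdot\omega}|$. This cube is a full period of the sum, so the integral of $|\hat f|^2$ over it is at least $c\|f\|_2^2$. By (13), $\mathcal T$ has $M^d$ singular values of size at least
$$c^L\,\delta^{(d+3)/2}(1+\log r/L)^{L-1}.$$

If $G$ takes values in an $r$-dimensional affine subspace, the operator $f\mapsto\int fG$ has rank at most $r+1$. Its Hilbert–Schmidt distance from $\mathcal T$ equals $\|H-G\|_2$. By the Eckart–Young theorem,
$$\|H-G\|_2\ge c^L\,\delta^{3/2}(1+\log r/L)^{L-1}.$$
Divide $H$ by its norm and approximate it sufficiently closely using Lemma 5.1(a). $\square$

*Proof of Lemma 5.5.* Apply a smooth partition of unity at scale $\delta$ to the nonnegative function $f+1$. On $\Omega$, this splits $f+1$ into $2^d$ finite families. Within one family, the functions $f_k\ge0$ have disjoint supports of volume at most $C\delta^d$, and $|\partial^\alpha f_k|\le C\delta^{-|\alpha|}$ for $|\alpha|\le d+3$.

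For $u=\sum_k\xi_kf_k$, the Cauchy–Schwarz inequality gives
$$\|u\|_{H^{(d+3)/2}}\le\big(\|u\|_{L^2}\|u\|_{H^{d+3}}\big)^{1/2}\le C\delta^{-3/2}|\xi|.$$
Fourier inversion in polar coordinates writes $u(x)=\int_{\mathbb S}U(\theta,\theta\cdot x)\,d\theta$, where
$$U(\theta,s)=c\int_{\mathbb R}\hat u(\omega\theta)\,|\omega|^{d-1}e^{i\omega s}\,d\omega.$$
By Plancherel's theorem, $\|U\|_{L^2(\mathbb S;H^2)}\le C\|u\|_{H^{(d+3)/2}}$. Lemma A.1 now gives $(f_k)_k=A\Psi+b$ with $\|A\|\le C\delta^{-3/2}$.

Index the second layer by uniformly random sign vectors $\sigma$. The map $y\mapsto(\sum_k\sigma_ky_k)_\sigma$ is an isometry into $L^2$. At each point at most one $f_k$ is nonzero, so
$$2\,\mathbb E_\sigma\Big(\sum_k\sigma_kf_k(x)\Big)_+=\sum_kf_k(x).$$
This realizes one family with norm at most $C\delta^{-3/2}$.

All these networks share the first layer $\Psi$. To add several of them, rescale each by homogeneity so that its second and third operators have equal norms $\sqrt{K_j}$, and stack the second layers. Both stacked operators have norm at most $(\sum_jK_j)^{1/2}$. Constants are absorbed by the output bias. This proves both assertions. $\square$

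### A.6. Scalar Outputs

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\|\psi\|_2=1$ that is orthogonal to every polynomial of degree at most one in each variable. For $j\ge1$, put $\delta=2^{-j}$ and $n=\delta^{-d}$. Let $\psi_1,\dots,\psi_n$ be the $L^2$-normalized copies of $\psi$ in the dyadic cubes of side $\delta$, and let $\Pi$ project onto their span. This span is orthogonal to $T_j$.

For any choice of signs, define
$$\xi=n^{-1/2}\sum_k\pm\psi_k.\tag{15}$$
Then $\|\xi\|_2=1$ and $|\partial^\alpha\xi|\le C\delta^{-|\alpha|}$ for $|\alpha|\le d+3$. By Lemmas 5.5 and 5.1, there is $c_1>0$ such that $c_1\delta^{3/2}\xi$ is a uniform limit of Swish networks of depth 2 and norm at most one.

*Proof of Theorem 4.3.* Constants may depend on $K$. Let $\mathcal B$ be the absolutely convex hull of the functions $(\theta\cdot x-\tau)_+$ with $\theta\in\mathbb S$ and $|\tau|\le R$. Siegel & Xu (2024) proved that $\mathcal B$ can be covered by $2^m$ balls in $L^2(\Omega)$ of radius $Cm^{-1/2-3/(2d)}$. Hence
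$$\mathcal Y=\{(g+b)_+:g\in\mathcal B,\ |b|\le2R\}$$
can be covered by $e^{Cm}$ balls of radius $\epsilon_m=Cm^{-1/2-3/(2d)}$.

Let $1\le m\le n$. By Hoeffding's inequality and a union bound, the signs in (15) can be chosen so that $|\langle\xi,y\rangle|\le C\sqrt{m/n}\,\|\Pi y\|_2$ at every center $y$. Therefore
$$|\langle\xi,y\rangle|\le C\sqrt{m/n}\,\|\Pi y\|_2+C\epsilon_m\qquad(y\in\mathcal Y).\tag{16}$$

By Lemma 5.1 and homogeneity, it suffices to consider ReLU networks $G=\sum_ia_i(z_i)_++b$ with $\|A_1\|,\|A_2\|\le1$, $\operatorname{rank}A_2\le r$ and $|a|\le V^2K$. Here the $z_i$ are the second-layer pre-activations. Let $w_k$ be the rows of $A_1$, and put $\nu_i=\sum_k|(A_2)_{ik}|\,|w_k|$. Then
$$\sum_i\nu_i^2\le\|A_2\|_{\mathrm F}^2\,\|A_1\|_{\mathrm F}^2\le rd.$$

Clipping a first-layer threshold to $[-R,R]$ changes that neuron only by a constant on $\Omega$. So $z_i$ is a constant plus an element of $\nu_i\mathcal B$. Elements of $\mathcal B$ are bounded by $2R$, so the same clipping argument shows that $(z_i)_+$ is a constant plus an element of $\nu_i\mathcal Y$.

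Both $\Pi$ and pairing with $\xi$ annihilate constants. Lemma 5.4, applied to the whole second layer, gives
$$\sum_i\|\Pi(z_i)_+\|_2^2\le Cj^2\delta^3.$$
Summing (16) over neurons and applying the Cauchy–Schwarz inequality, we obtain
$$|\langle\xi,G\rangle|\le C\delta^{3/2}\Big[j\sqrt{m/n}+\sqrt{r/n}\,(n/m)^{\frac12+\frac3{2d}}\Big].\tag{17}$$

Take $m=\lceil c_2n/j^2\rceil$ with $c_2$ small. Then take the least $j\ge1$ with $2^{jd}\ge C_2rj^5$, where $C_2$ is large. Since $2+6/d\le5$, the right-hand side of (17) is at most $c_1\delta^{3/2}/2$.

Choose a Swish network $F$ of depth 2 and norm at most one within $c_1\delta^{3/2}/4$ of $c_1\delta^{3/2}\xi$. Then
$$\|F-G\|_2\ge\langle\xi,F-G\rangle\ge c_1\delta^{3/2}/4.$$
Finally, $\delta^{-d}=n\le Cr\log^5r$. $\square$

*Proof of Corollary 4.5.* A ReLU neuron with a large bias transmits a bounded scalar exactly. So the depth-2 constructions extend to any $L\ge2$ without increasing the norm.

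(a) Extend $f\in\mathcal C^{\beta,1}$ to $\mathbb R^d$ with comparable Hölder norm. Its Littlewood–Paley decomposition $f=\sum_{j\ge0}f_j$ satisfies $|\partial^\alpha f_j|\le C2^{j(|\alpha|-\beta)}$ for $|\alpha|\le d+3$. The sum over $j\le J$ has uniform error at most $C2^{-J\beta}$. By Lemma 5.5, it is realized with norm at most
$$C\sum_{j\le J}2^{j(3/2-\beta)}.$$
For $\beta>3/2$, this is bounded independently of $J$. For $\beta<3/2$, take the largest $J$ for which it is at most $K$, or use the zero network if there is none. Lemma 5.1 gives both upper bounds.

For the lower bound, $f=c2^{-j\beta}\sin(2^{j+1}\pi x_1)$ belongs to $\mathcal C^{\beta,1}$ and has distance at least $c'2^{-j\beta}$ from $T_j$. By Lemmas 5.1 and 5.4, a network of norm at most $K$ is within $CK2^{-3j/2}(j+1)^{L-1}$ of $T_j$. Take the least $j$ for which the second quantity is at most half the first. Then $2^{j(3/2-\beta)}\le CK\log^{L-1}K$, which gives the claim.

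(b) The $2^n$ functions $c_1\delta^{3/2}\xi$ from (15) vanish at the origin and are $c\delta^{3/2}$-separated in the uniform norm. This gives the lower bound $c\varepsilon^{-2d/3}$.

For the upper bound, it suffices to treat normalized ReLU networks. Given $\eta>0$, Lemma 5.3 provides an $\varepsilon$-approximation with $N\le C_\eta\varepsilon^{-2d/3-\eta}$ affine pieces. Fix a grid of spacing $\varepsilon$ in $\Omega$. For each piece, record the grid points it contains and its affine function to accuracy $\varepsilon$.

Half-spaces cut out at most $\varepsilon^{-C}$ subsets of the grid, and each piece uses at most $C\log N$ half-spaces. The affine coefficients are bounded because $F(0)=0$. The logarithm of the number of records is therefore at most $CN\log N\log(1/\varepsilon)$.

Two networks with the same record are within $C\varepsilon$ on the grid. Both are 1-Lipschitz, so they are within $C\varepsilon$ on all of $\Omega$. Since $\eta$ is arbitrary, the result follows. $\square$
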